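# Gaussian or Unrestricted: A Characterization of the Bayesian Network Families Invariant Under Covered Edge Reversal

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivalent network structures represent the same distributions when the local distributions are unrestricted, and also when they are linear Gaussian. We determine, up to closure in total variation, every family of positive local distributions with this property. We assume nothing about smoothness, moments or the number of parameters. In every such family, variables interact through independent components. One component is Gaussian, and the others have joint distributions that are arbitrary apart from symmetries. It follows that no such family lies strictly between the linear Gaussian and the unrestricted one: a single non-Gaussian local distribution, added to the Gaussian ones, generates all distributions.

## 1 INTRODUCTION

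A Bayesian network consists of an acyclic directed graph (*dag*) and, for each node, a conditional distribution given its parents. To learn a network from data, one first chooses a family from which these local distributions are drawn. The choice determines which structures the data can tell apart.

When the local distributions are unrestricted, two dags represent the same distributions exactly when they are joined by a sequence of covered edge reversals (Chickering, 1995). Score equivalence, search over equivalence classes, and the distinction between compelled and reversible edges all rely on such dags being indistinguishable. They remain so for linear Gaussian networks. For many other families they do not, and a large literature uses this failure to orient edges. It is natural to ask for which families the theory of equivalence classes is valid. In particular, is it valid for some semiparametric family that is more flexible than the Gaussian one and still restricts the distribution?

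This paper makes two contributions. The first is a complete description of the families of positive densities that are invariant under covered edge reversal, whether parametric or not. They are built from Gaussian families and unrestricted families by taking independent products, tying parameters, and adding private noise.

The second is an answer to the question about semiparametric families, which is negative. An invariant family on the real line that contains the linear Gaussian distributions and one other local distribution can approximate every joint density.

Section 2 gives definitions and reviews earlier work. Section 3 proves the characterization, and Section 4 draws its consequences. Two lemmas are proved in the Appendix.

## 2 NOTATION

There is an unlimited supply of variables, all with values in one standard Borel space $\Omega$. The letters $A,B,C$ denote finite sets of variables. Integrals are taken with respect to powers of a reference probability measure $\mu$, which we replace by an equivalent measure when convenient. We identify functions that agree almost everywhere.

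A *density* is always a probability density that is positive almost everywhere. Limits of densities are taken in $L^1$, and closures are taken within the set of densities. By Scheffé's lemma, densities that converge in measure to a density also converge in $L^1$.

**Definition 1** *A local family $\mathcal K$ specifies, for each $k\ge0$, a nonempty set of conditional densities of a variable given $k$ parents. It is closed under permuting the parents and under adding a parent that is ignored.*

For a dag $\mathcal G$, we write $M(\mathcal G)$ for the set of joint densities of networks with structure $\mathcal G$ and local distributions in $\mathcal K$. Its closure is $\overline M(\mathcal G)$. An edge $x\to y$ is *covered* if the parents of $y$ are $x$ and the parents of $x$. Two dags are *equivalent* if they have the same skeleton and v-structures (Verma and Pearl, 1990). The same densities then factor according to both.

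**Definition 2** *A local family is invariant if reversing a covered edge never changes $\overline M(\mathcal G)$.*

**Theorem 1** *[Chickering, 1995] Two dags are equivalent if and only if a sequence of covered edge reversals leads from one to the other.*

Thus a family is invariant exactly when $\overline M$ is constant on equivalence classes. We study such families through their joint densities.

**Definition 3** *A closed system assigns to each $A$ a nonempty closed set $F(A)$ of densities on $\Omega^A$, called members, such that:*

1. *Renamings and marginals of members are members.*
2. *(Gluing) If $p\in F(A)$ and $q\in F(B\cup C)$, where $B\subseteq A$ and $C\cap A=\emptyset$, then $p(x_A)\,q(x_C\mid x_B)\in F(A\cup C)$.*

In particular, any marginal of a member can be replaced by another member, keeping the conditional density of the remaining variables.

We now describe the systems that appear in the characterization. They are built from a choice of $\mu$ and the following data.

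- A statistic $T=(z,u_1,u_2,\ldots)$ on $\Omega$, with at most countably many components, independent under $\mu$. The *Gaussian component* $z$ is a finite, possibly empty, or infinite sequence of independent standard normal variables. The *free components* $u_i$ take values in standard Borel spaces.
- Projections $J_1\le J_2\le\cdots$ onto finite sets of coordinates that exhaust $z$; an algebra $\mathcal A$ of finitely supported matrices, closed under transposition and containing every $J_n$; and a linear space $L$ of finitely supported vectors with $\mathcal AL\subseteq L$.
- A set $\Gamma$ of Borel isomorphisms, each from the value space of some $u_i$ to that of some $u_j$, and carrying the $\mu$-distribution of $u_i$ to that of $u_j$.
- A closed set $\mathcal N$ of densities on $\Omega$, containing $1$, each with conditional expectation $1$ given $T$.

We write $z_A=(z(x))_{x\in A}$, and define $u_{i,A}$ and $T_A$ in the same way.

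**Definition 4** *The standard system with these data consists of all densities $q(T_A)\prod_{x\in A}r_x(x)$, with $r_x\in\mathcal N$, under which:*

1. *$z_A,u_{1,A},u_{2,A},\ldots$ are independent.*
2. *$z_A$ is Gaussian, with $J_n\,\mathrm{Cov}(z(x),z(y))\,J_n\in\mathcal A$ and $J_n\,\mathrm E\,z(x)\in L$ for all $n$ and all $x,y\in A$.*
3. *Each $\gamma\in\Gamma$ from $u_i$ to $u_j$, applied to every variable, carries the distribution of $u_{i,A}$ to that of $u_{j,A}$.*

The factors $r_x$ describe noise that is private to one variable. Taking $T(x)=z(x)=x$ and $\mathcal A=L=\mathbb R$ gives the linear Gaussian networks. Taking $T(x)=u_1(x)=x$ and $\Gamma=\emptyset$ gives the unrestricted networks, including multinomial ones. Other examples are the complex Gaussian networks, the rotation-invariant densities of angles, and pairs of independent replicates of one unrestricted network.

Geiger and Heckerman (1999) take invariance for complete dags as an axiom, called complete model equivalence. They observe that it fails for sigmoid networks, and they characterize parameter priors in the Gaussian case. Gluing is related to the strong meta Markov property of Dawid and Lauritzen (1993). It is also related to the Markov categories with conditionals of Fritz (2020), whose basic probabilistic examples are finite, Gaussian and unrestricted kernels.

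Failures of invariance have been established class by class. Examples are linear non-Gaussian models (Shimizu et al., 2006), additive noise models (Hoyer et al., 2009; Peters et al., 2014), post-nonlinear models (Zhang and Hyvärinen, 2009), and exponential family regressions (Bodik and Chavez-Demoulin, 2023; Mishra and Mitra, 2026). These proofs analyze a given functional form. We have no form to start from, and must derive one from Definition 3.

## 3 THE CHARACTERIZATION

In this section we show that the closed systems are exactly the standard systems. The first two lemmas relate closed systems to local families and dispose of the easy direction.

**Lemma 1** *If $\mathcal K$ is invariant, there is a closed system $F$ such that, for every dag $\mathcal G$ on $A$, the set $\overline M(\mathcal G)$ consists of the members of $F(A)$ that factor according to $\mathcal G$. Every closed system arises in this way.*

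**Proof:** Let $F(A)=\overline M(\mathcal G)$ for a complete dag on $A$. By Theorem 1 the ordering of the dag does not matter, so $F$ is closed under renaming. To marginalize, order the unwanted variables last. To glue, approximate $p$ and $q$ by complete networks, with $B$ ordered first for $q$. Attach the local distributions of $C$ to the network for $p$, ignoring the parents in $A\setminus B$. The resulting densities converge in measure to the glued density.

If a member factors according to $\mathcal G$, each of its local distributions is a limit in measure of elements of $\mathcal K$, so it lies in $\overline M(\mathcal G)$. Conversely, $M(\mathcal G)\subseteq F(A)$, and factorization passes to limits. For the last statement, let $\mathcal K$ consist of all conditional densities of members. $\square$

**Lemma 2** *Every standard system is a closed system.*

**Proof:** The conditions of Definition 4 pass to renamings, marginals and limits. By independence, gluing acts on each component separately and retains the noise factors. It therefore preserves Conditions 1 and 3.

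The block matrices with blocks in $J_n\mathcal AJ_n$ form a finite-dimensional algebra with a unit, which contains the inverses of its invertible elements. Hence the formulas for Gaussian conditioning and composition preserve Condition 2 when $z$ is finite. When $z$ is infinite, apply this to the coordinates selected by $J_n$, with the others taken independent and standard normal. The resulting densities converge as $n\to\infty$, by martingale convergence and Scheffé's lemma. $\square$

From now on we fix a closed system $F$. We take $\mu$ to be a member for one variable, so that $1\in F(A)$ for every $A$.

### 3.1 PRIVATE NOISE

Let $\mathcal T$ be the $\sigma$-field on $\Omega$ generated by the null sets and all functions $x\mapsto p(S\mid x)$, where $p$ is a member and $S$ is an event about its other variables. Let $Q$ be conditional expectation given the product $\sigma$-field $\mathcal T^{\otimes A}$. Let $F^\circ(A)$ be the set of members with $Qp=p$.

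The next lemma says that the system can make approximate copies of the information in $\mathcal T$.

**Lemma 3** *Let $A'$ be a disjoint copy of $A$. There are symmetric $c_n\in F^\circ(A\cup A')$, with marginals $1$ on $A$ and on $A'$, such that the operators $C_ng(a)=\int c_n(a,a')g(a')\,da'$ converge strongly to $Q$ in $L^1$ and $L^2$. Moreover, $\|C_ng\|_2^2\le\langle g,C_ng\rangle$ for every $g\ge0$.*

**Proof:** Suppose first that $A=\{x\}$. Since $L^1(\mu)$ is separable, countably many functions $p_j(S_j\mid x)$ generate $\mathcal T$. Draw $x$ from $\mu$. Draw $Y_1,Y_2,\ldots$ independently given $x$, using each kernel $p_j(\cdot\mid x)$ infinitely often. This sequence depends on $x$ only through $\mathcal T$, and by the law of large numbers it determines $\mathcal T$. Hence $\mathrm E[g(x)\mid Y_1,\ldots,Y_n]\to Qg(x)$ by martingale convergence.

Draw $x'$ from the posterior of $x$ given $y=(Y_1,\ldots,Y_n)$. If $k(y\mid x)$ and $k(y)$ are the conditional and marginal densities of $y$, then $(x,x')$ has density
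$$c_n(x,x')=\int\frac{k(y\mid x)\,k(y\mid x')}{k(y)}\,dy. \qquad (1)$$
It is a member by gluing. We have $C_ng=\mathrm E[\,\mathrm E[g\mid y]\mid x]$ and $\langle g,C_ng\rangle=\mathrm E[\,\mathrm E[g\mid y]^2]$, which give the convergence and the inequality. For general $A$, carry out the construction independently for each variable. $\square$

For a member $p$, the function $C_np$ is a marginal of the member $c_n(a,a')p(a')$. It follows that $Qp\in F^\circ(A)$. Put $\mathcal N=\{\pi/Q\pi:\pi\in F(\{x\})\}$.

**Lemma 4** *$F(A)$ consists of the densities $q\prod_{x\in A}r_x(x)$ with $q\in F^\circ(A)$ and $r_x\in\mathcal N$.*

**Proof:** Let $p$ be a member with one-variable marginals $p_x$, and put $r_x=p_x/Qp_x$. Let $Q_x$ apply $Q$ to the coordinate $x$ alone. By the definition of $\mathcal T$, the conditional density $p/p_x$ is fixed by $Q_x$. Thus $p=r_xQ_xp$ for each $x$, and so $p=(Qp)\prod_x r_x$.

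Conversely, let $q\in F^\circ(A)$ and let $\pi$ be a product of one-variable members. Glue to $q$ the conditional density of $a'$ given $a$ under $c_n(a,a')\pi(a')$. The marginal on $A'$ is the member $p_n=\pi\,C_n(q/C_n\pi)$. For every constant $K$, we have $C_n\min(q/C_n\pi,K)\to\min(q/Q\pi,K)$ in $L^1$. Hence $(\pi q/Q\pi-p_n)^+\to0$ in measure. Both terms are densities, so $p_n\to\pi q/Q\pi$. $\square$

In particular, $\mathcal N$ is the closed set of one-variable members with $Qr=1$. It remains to determine $F^\circ$.

### 3.2 EXPONENTIAL FORM

We next show that $F^\circ(A)$ is a full exponential family, possibly of infinite dimension. The reason is that a closed system can run both iterative proportional fitting and the Gibbs sampler.

Convergence of proportional fitting is classical under integrability conditions (Rüschendorf, 1995). We need a version without them, which is proved in the Appendix.

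**Lemma 5** *Let $h_0(a,b)$, $p(a)$ and $q(b)$ be densities. There is a unique density of the form $s(a)t(b)h_0(a,b)$ with marginals $p$ and $q$. Starting from $h_0$, alternately replace the first marginal by $p$ and the second by $q$. The resulting sequence converges to this density.*

**Lemma 6** *Let $h(a,b)$ be a density. If $h(a\mid b)$ and $h(b\mid a)$ are each a conditional density of some member, then $h$ is a member.*

**Proof:** Start from the density $1$ for $a$ and alternately resample $b$ and $a$. By gluing and marginalization, every density obtained for $a$ is a member. Doob's theorem (1948) states that a Markov chain with mutually equivalent transition probabilities and an invariant probability converges to that probability in total variation. So the marginal $h(a)$ is a member, and one more gluing gives $h$. $\square$

Call a positive integrable function *admissible* if its normalization lies in $F^\circ(A)$.

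**Lemma 7** *Let $p,r\in F^\circ(A)$. Then $\sqrt{pr}$ is admissible, and $p^2/r$ is admissible if it is integrable.*

**Proof:** We first show that, for $p,q,r\in F^\circ(A)$,
$$p\cdot C_nq/C_nr\ \text{ is admissible whenever it is integrable.} \qquad (2)$$
This function is the marginal of $h=p(a)c_n(a,a')q(a')/C_nr(a)$. The conditional density $h(a'\mid a)$ is that of the member $c_n(a,a')q(a')$. The conditional density $h(a\mid a')$ is that of the member obtained from $c_n(a,a')r(a')$ by replacing its $A$-marginal with $p$. So (2) follows from Lemma 6.

Suppose that $p^2/r$ is integrable. By Cauchy–Schwarz, $(C_np)^2/C_nr\le C_n(p^2/r)$. The left side is admissible by (2), and converges in measure to $p^2/r$. The right side converges in $L^1$, so the left side does too. Hence $p^2/r$ is admissible.

Now let $w=\sqrt p$. Apply Lemma 5 to $c_n$, with both marginals equal to $p$. Every step of the fitting produces a member. By uniqueness the limit is symmetric, so it has the form $s(a)s(a')c_n(a,a')$, where
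$$s\cdot C_ns=p.$$
Lemma 3 gives $\|C_ns\|_2\le1$, and therefore $\int s=\int C_ns\le1$. The function $s(a)c_n(a,a')$ shares one conditional density with the fitted limit and the other with $c_n$. By Lemma 6 its marginal $C_ns$ is admissible.

Since $w\le(s+C_ns)/2$, we have
$$2\langle w,C_nw\rangle\le\langle s,C_nw\rangle+\langle C_ns,C_nw\rangle\le\langle C_ns,w\rangle+1.$$
The left side tends to $2$. Thus $\langle C_ns,w\rangle\to1$, where $s$ varies with $n$, and so $C_ns\to w$ in $L^2$. Hence $\sqrt p$ is admissible, and likewise $\sqrt r$. Finally, $\sqrt p\,C_n\sqrt r$ is admissible by (2), and converges in $L^1$ to $\sqrt{pr}$. $\square$

Let $\Lambda(A)$ be the linear span of the constants and the functions $\log p$ with $p\in F^\circ(A)$. Note that $\Lambda(B)\subseteq\Lambda(A)$ for $B\subseteq A$.

**Theorem 2** *If $\lambda\in\Lambda(A)$ and $e^\lambda$ is integrable, then $e^\lambda$ is admissible.*

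**Proof:** Let $\Theta$ be the set of logarithms of admissible functions. It contains the constants. It is convex, by Lemma 7 and dominated convergence. We can therefore write $\lambda=2^k(\alpha-\beta)$ with $\alpha,\beta\in\Theta$.

The function $e^{t\lambda}$ is integrable for $0\le t\le1$. The second part of Lemma 7 gives $2^{-k}\lambda=2(\alpha/2)-\beta\in\Theta$. Applying it $k$ more times with $r=1$ gives $\lambda\in\Theta$. $\square$

An *energy* is a nonnegative element of $\Lambda(A)$.

**Corollary 1** *A finite limit in measure of energies is an energy.*

**Proof:** If $\phi_n\to\phi$, the admissible functions $e^{-\phi_n}$ converge boundedly to $e^{-\phi}$. $\square$

### 3.3 COORDINATES

Call $\lambda\in\Lambda(A)$ *tame* if it has finite moments of all orders and $e^\lambda$ is integrable. Let $\mathcal P(A)$ be the span of the tame functions, and $\mathcal H(A)$ its closure in $L^2$. Every energy with finite moments lies in $\mathcal P(A)$. We write $\mathrm E_B$, $\mathrm{Var}_B$ and $\mathrm{Cov}_B$ for moments computed by integrating out the variables in $B$, with the others fixed.

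**Lemma 8** *Let $A$ and $B$ be disjoint.*

1. *$\mathrm E_B$ maps $\mathcal P(A\cup B)$ into $\mathcal P(A)$.*
2. *If $\phi\in\mathcal H(A\cup B)$, then $\mathrm{Var}_B\,\phi$ is an energy.*
3. *If $\phi,\psi\in\mathcal H(A\cup B)$ have finite moments of all orders, then $\mathrm{Cov}_B(\phi,\psi)\in\mathcal P(A)$.*

**Proof:** Let $\lambda$ be tame and $0<t\le1$. By Theorem 2 and marginalization, $g_t=\log\mathrm E_Be^{t\lambda}$ lies in $\Lambda(A)$. By Jensen's inequality $g_1-g_t/t$ is an energy, and it tends to $g_1-\mathrm E_B\lambda$ as $t\to0$. Corollary 1 shows that $\mathrm E_B\lambda$ lies in $\Lambda(A)$. It has finite moments and is at most $g_1$, so it is tame. This proves Part 1.

The energies $2(g_t-t\,\mathrm E_B\lambda)/t^2$ tend to $\mathrm{Var}_B\lambda$, which is therefore an energy. Tame functions form a convex set, so polarization extends this conclusion to $\mathcal P(A\cup B)$. Corollary 1 extends it to $L^2$ limits, which proves Part 2. Part 3 follows by polarization. $\square$

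If we replace $\mu$ by a distribution in $F^\circ(\{x\})$, then $\mathcal T$, $\Lambda$, $\mathcal N$ and the distributions in $F^\circ$ are unchanged. The spaces $\mathcal P$ and $\mathcal H$ may change, and Lemma 8 holds for the new spaces.

**Lemma 9** *After such a replacement, there are finite-dimensional spaces $V^1\subseteq V^2\subseteq\cdots$ of functions on $\Omega$ with the following properties. Their elements have mean zero and finite moments, and together generate $\mathcal T$. The kernel $P^n(x,y)$ of the orthogonal projection onto $V^n$ lies in $\mathcal P(\{x,y\})$.*

**Proof:** Let $c=c_n$ be one of the kernels in Equation 1. Its logarithm need not be integrable. To correct this, we construct a member with the reciprocal dependence.

Take the joint density of $(x,x',y)$ in the proof of Lemma 3, and replace its $(x,x')$-marginal by $1$. This gives the member
$$\frac{k(y\mid x)\,k(y\mid x')}{k(y)\,c(x,x')}.$$
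Now alternately replace the marginals of $(x,y)$ and $(x',y)$ by $1$. For almost every fixed $y$, this is proportional fitting in $(x,x')$. By Lemma 5 it converges to the unique density with marginals $1$ of the form $s(x)t(x')/c(x,x')$. This density does not depend on $y$, and by symmetry we may take $t=s$. By dominated convergence it is a member, which we call $c^-$. It lies in $F^\circ$, because $1/s(x)=\int s(x')/c(x,x')\,dx'$.

By Lemma 7, $\sqrt{cc^-}=\sqrt{s(x)s(x')}$ is admissible. Let $\nu\in F^\circ(\{x\})$ be proportional to $\sqrt s$, and use $\nu$ as the reference measure for the moment. The function $\lambda=\frac12\log(c/c^-)$ has both $e^\lambda$ and $e^{-\lambda}$ integrable, so it is tame. Center it in each variable. By Lemma 8 the result $\lambda_0$ is a symmetric Hilbert–Schmidt kernel in $\mathcal P$, and its powers under composition also lie in $\mathcal P$.

Let $f$ be a vector of functions that form an orthonormal basis of an eigenspace of $\lambda_0$ with nonzero eigenvalue. The projection $f(x)\cdot f(y)$ is a Hilbert–Schmidt limit of polynomials in the operator $\lambda_0$ without constant term. It therefore lies in $\mathcal H$. Taking variances over $y$, Lemma 8 shows that
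$$|f(x)|^2\quad\text{and}\quad|f(x)+f(x')|^2\quad\text{are energies.} \qquad (3)$$
This conclusion does not depend on the reference measure.

We have $c(x,x')=\alpha(x)\alpha(x')e^{\lambda_0(x,x')}$ for some $\alpha$. Since $\int c(x,x')\,\mu(dx')=1$, the function $\alpha$ is measurable with respect to the eigenfunctions, and hence so is $c$. Collect the vectors $f$ for all eigenspaces and all $n$ in a list $f^1,f^2,\ldots$. Because $C_n\to Q$, they generate $\mathcal T$.

Choose $t_l>0$ so that $\phi=\sum_l t_l|f^l|^2$ is finite almost everywhere. Then $\phi$ is an energy. Our final reference measure is proportional to $e^{-\phi}\mu$. Under it every $f^l$ has finite moments, so (3) gives $f^l(x)\cdot f^l(y)\in\mathcal P$.

Let $V^n$ be spanned by the centered coordinates of $f^1,\ldots,f^n$. Centering $\sum_{l\le n}f^l(x)\cdot f^l(y)$ gives a positive semidefinite kernel in $\mathcal P$ with range $V^n$. The projection $P^n$ is a polynomial in this operator without constant term, so it lies in $\mathcal P$. $\square$

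### 3.4 CUMULANTS

Fix a *level* $n$, and write $V=V^n$ and $P=P^n$. Let $f(x)\in V$ be the vector $P(x,\cdot)$. Its coordinates in an orthonormal basis are the values of the basis functions at $x$. We identify a tensor $w\in V^{\otimes k}$ with the function
$$w(y_1,\ldots,y_k)=\langle w,f(y_1)\otimes\cdots\otimes f(y_k)\rangle.$$
For $k\ge1$, let $W_k$ be the space of tensors that lie in $\mathcal H(\{y_1,\ldots,y_k\})$. The identity $P$ lies in $W_2$.

**Lemma 10**

1. *The spaces $W_k$ are closed under permuting indices, and under contracting two tensors along one or more pairs of indices, provided some index remains.*
2. *If $w\in W_k$ and $x_1,\ldots,x_k\in A$ are not necessarily distinct, then $w(x_1,\ldots,x_k)\in\Lambda(A)$.*
3. *Let $p\in F^\circ(A)$ satisfy $\int p\,\exp(\epsilon\sum_{x\in A}|f(x)|^2)<\infty$ for some $\epsilon>0$. For any $x_1,\ldots,x_k\in A$, the joint cumulant tensor of $f(x_1),\ldots,f(x_k)$ under $p$ lies in $W_k$.*

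**Proof:** A contraction is a covariance over the shared variables. Substituting $x_l$ for $y_l$ amounts to taking the covariance with $P(y_l,x_l)$ over $y_l$. So Parts 1 and 2 follow from Lemma 8.

For Part 3, let
$$\Psi(\theta_1,\ldots,\theta_k)=\log\int p\,\exp\Big(\sum_l\theta_l\cdot f(x_l)\Big).$$
The hypothesis gives $|\Psi(\theta)|=O(1+|\theta|^2)$. Under the distribution tilted by $\theta$, it also bounds the expectation of $\exp(\frac\epsilon2\sum_x|f(x)|^2)$ by $\exp O(1+|\theta|^2)$. By Jensen's inequality the tilted moments, and hence the derivatives of $\Psi$, grow at most polynomially in $\theta$.

Take new variables $y_l$ and real numbers $t_l$. For large $K$, the function
$$\log p+\sum_l t_lP(x_l,y_l)-K\sum_l|f(y_l)|^2$$
lies in $\Lambda$ and has an integrable exponential. Apply Theorem 2 and integrate out $A$. This shows that $\Psi(t_1f(y_1),\ldots,t_kf(y_k))\in\mathcal P$. Its mixed derivative in $t_1,\ldots,t_k$ at zero is the cumulant tensor. By the polynomial bounds, the difference quotients converge to it in $L^2$. $\square$

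**Lemma 11** *There is an orthogonal decomposition $V=V_0\oplus V_1\oplus\cdots\oplus V_m$, with projections $P_i$ and with $V_i\ne0$ for $i\ge1$, such that:*

1. *$W_k\subseteq\bigoplus_{i\ge1}V_i^{\otimes k}$ for $k\ge3$.*
2. *Every matrix in $W_2$ maps each $V_i$ into itself.*
3. *$e=\sum_{i\ge1}P_i\otimes P_i$ lies in $W_4$, and $P_0$ and $\sum_{i\ge1}(\dim V_i)P_i$ lie in $W_2$.*

**Proof:** A *slice* is a matrix obtained from a tensor in some $W_k$, $k\ge3$, by fixing all but two indices. Let $R$ be the span of the slices. By Lemma 10, $R$ is an algebra, closed under transposition and under multiplication by $W_2$. Let $V_+=RV$, and let $V_0$ be its orthogonal complement. Then $W_k\subseteq V_+^{\otimes k}$ for $k\ge3$.

Let $g$ be an operator on $V_+$ that commutes with $R$. Its transpose $g^{\mathsf T}$ does too. Write $g_{(l)}$ for the action of $g$ on the $l$th index. For $w\in W_k$ with $k\ge3$, commutation with the slices gives
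$$g_{(1)}w=g^{\mathsf T}_{(2)}w=g_{(3)}w=g^{\mathsf T}_{(1)}w.$$
Hence $g=g^{\mathsf T}$. An algebra of symmetric matrices is commutative, so the commutant of $R$ is spanned by orthogonal projections $P_1,\ldots,P_m$ with sum the identity on $V_+$. By the double commutant theorem,
$$R=\bigoplus_{i\ge1}V_i\otimes V_i. \qquad (4)$$
Each $P_i$ acts in the same way on every index of $w$, which gives Part 1. Part 2 follows from $W_2R\subseteq R$ and transposition.

Regard $w\in W_k$, $k\ge3$, as a map from $V^{\otimes(k-2)}$ to $V\otimes V$. Then $ww^{\mathsf T}\in W_4$, and its range is spanned by slices of $w$. A finite sum of such operators has range $R$. Since $W_4$ is closed under composition, it contains the orthogonal projection onto $R$, which is $e$.

Contracting $e$ with $P$ gives $\sum_{i\ge1}(\dim V_i)P_i\in W_2$. The projection onto $V_+$ is a polynomial in this matrix, so $P_0\in W_2$. $\square$

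These decompositions are compatible across levels. Indeed, $P^n$ lies in $W_2^{n+1}$, so it preserves each $V_i^{n+1}$. Applying $P^n$ to every index maps $W_k^{n+1}$ onto its subspace $W_k^n$. Doing this to $e$ shows that the algebra (4) at level $n$ is the sum of the full matrix algebras on the spaces $V_i^{n+1}\cap V^n$, $i\ge1$. We may therefore number the summands so that
$$V_i^n=V_i^{n+1}\cap V^n\qquad(i\ge0),$$
allowing a summand to be zero at the levels before it first appears.

### 3.5 SYMMETRIES

We continue at level $n$. For $w\in W_k$ and $i\ge1$, let $w_i$ be the component of $w$ in $V_i^{\otimes k}$. Let $\Gamma^n$ be the set of isometries $\gamma$ from some $V_i$ onto some $V_j$, $i,j\ge1$, such that $\gamma^{\otimes k}w_i=w_j$ for all $k$ and all $w\in W_k$. This set is closed under composition and inversion.

Let $X_A=\bigcup_{i\ge1}(V_i)^A$. Let $\mathcal B(A)$ be the space of functions on $X_A$ spanned by $1$ and the functions
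$$a\mapsto\langle w,a_{x_1}\otimes\cdots\otimes a_{x_k}\rangle,\qquad w\in W_k,\quad x_1,\ldots,x_k\in A.$$
Contracting $w$ and $w'$ with $e$ produces $\sum_i w_i\otimes w_i'$, so $\mathcal B(A)$ is an algebra.

The following lemma is a version, for several spaces, of the correspondence between contraction-closed tensor algebras and compact groups (Schrijver, 2008). It is proved in the Appendix.

**Lemma 12** *Let $a\in(V_i)^A$ and $b\in(V_j)^A$ be nonzero. If every function in $\mathcal B(A)$ takes the same value at $a$ and $b$, then some $\gamma\in\Gamma^n$ maps $a$ to $b$.*

Apply the lemma at level $n+1$ to a basis of $V_i^n$ and its image under some $\gamma\in\Gamma^n$. We find that every element of $\Gamma^n$ extends to an element of $\Gamma^{n+1}$.

We are now ready for the main result.

**Theorem 3** *The closed systems are exactly the standard systems. Thus a local family is invariant if and only if there is a standard system such that, for every dag $\mathcal G$, the set $\overline M(\mathcal G)$ consists of the members that factor according to $\mathcal G$. Every standard system occurs.*

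**Proof:** By Lemmas 1 and 2, it is enough to show that our closed system $F$ is standard.

For each $i\ge0$, choose an orthonormal basis of $\bigcup_nV_i^n$ by extending bases from level to level. Let $z$ list the basis functions for $i=0$, and let $u_i$ list them for $i\ge1$. Then $T=(z,u_1,\ldots)$ generates $\mathcal T$. Put
$$J_n=P_0^n,\qquad\mathcal A=\bigcup_nJ_nW_2^nJ_n,\qquad L=\bigcup_nJ_nW_1^n.$$
Let $\Gamma$ consist of the maps from $\bigcup_nV_i^n$ to $\bigcup_nV_j^n$ whose restrictions lie in $\Gamma^n$ for all large $n$. These maps respect every projection $P^n$. They are therefore block diagonal with finite blocks, and they act on sequences of coordinates. Every element of $\Gamma^n$ is the restriction of an element of $\Gamma$.

By Lemma 4, we must show that a density that is a function of $T_A$ lies in $F^\circ(A)$ exactly when it satisfies Conditions 1–3 of Definition 4.

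**(only if)** Let $p\in F^\circ(A)$ and fix a level. By Theorem 2, the density $p_\epsilon\propto p\exp(-\epsilon\sum_x|f(x)|^2)$ is a member, and Part 3 of Lemma 10 applies to it.

By Lemma 11, the cumulant generating function of $(f(x))_{x\in A}$ under $p_\epsilon$ is, near zero, a sum of one term for each $V_i$. The term for $V_0$ is quadratic, with coefficients in $\mathcal A$ and $L$. Each element of $\Gamma^n$ carries the term for its domain to the term for its range. So Conditions 1–3 hold for the coordinates at this level. They persist as $\epsilon\to0$, and the level was arbitrary. The case $p=1$ shows that $\mu$ has the properties required of the data.

**(if)** Let $q(T_A)$ satisfy the conditions. Its conditional expectation $q_n$ given the coordinates at level $n$ converges to $q$ in $L^1$. By Theorem 2, it suffices to show that $\log q_n\in\Lambda(A)$.

By Condition 1, $\log q_n$ is a sum of one term for each component. The Gaussian term is a quadratic polynomial. Its matrix coefficients lie in $W_2$, because the inverse covariance matrix has its blocks in $J_n\mathcal AJ_n$. Its linear coefficients lie in $W_1$. By Lemma 10 this term belongs to $\Lambda(A)$.

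For the remaining terms, write $v_i=(P_if(x))_{x\in A}$. If $w\in W_k$ then $\sum_{i\ge1}w_i\in W_k$, by Lemma 11. So Lemma 10 gives
$$\sum_{i\ge1}\beta(v_i)\in\Lambda(A)\qquad\text{for all }\beta\in\mathcal B(A). \qquad (5)$$

Let $g_i\ge0$ be continuous functions on $(V_i)^A$ with $g_j\circ\gamma=g_i$ for every $\gamma\in\Gamma^n$ from $V_i$ to $V_j$. The functions $g_i-g_i(0)+\max_jg_j(0)$ define one continuous nonnegative function on $X_A$. By Lemma 12, it takes equal values at any two points that $\mathcal B(A)$ does not separate. By the Stone–Weierstrass theorem, its square root is a pointwise limit of functions $\beta_l\in\mathcal B(A)$. Apply (5) to $\beta_l^2$ and use Corollary 1. It follows that $\sum_ig_i(v_i)$ is an energy.

The same holds when the $g_i$ are only measurable and the symmetries hold almost everywhere. To see this, choose one $V_i$ from each class of summands related by $\Gamma^n$. Approximate a truncation of $g_i$ in $L^1$ by nonnegative continuous functions. Average these over the compact group of elements of $\Gamma^n$ from $V_i$ to itself, and transport them to the other summands in the class. Then use Corollary 1 again.

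By Condition 3, this applies to the positive parts of the remaining terms of $\log q_n$, and also to their negative parts. Hence $\log q_n\in\Lambda(A)$. $\square$

## 4 SOME CONSEQUENCES

In this section we specialize Theorem 3 to real-valued variables, and then apply it to scoring metrics.

### 4.1 REAL-VALUED VARIABLES

On an interval, a single well-behaved edge rules out a decomposition into several components.

**Theorem 4** *Let $\Omega$ be an open interval, with $\mu$ equivalent to Lebesgue measure, and let $F$ be a closed system. Suppose that some member has a conditional density $k(y\mid x)$ for which $x\mapsto k(\cdot\mid x)$ is a one-to-one, locally Lipschitz map from $\Omega$ into the densities. Then one of the following holds.*

1. *There is a continuous strictly monotone $z$ such that $F(A)$ consists of all nonsingular Gaussian distributions of $z_A$, or of all those with mean zero.*
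2. *There is a group of transformations of $\Omega$, defined almost everywhere, such that $F(A)$ consists of all densities whose distributions are invariant when a transformation is applied to every variable at once.*

**Proof:** Take the data of Theorem 3. The kernel $k(\cdot\mid x)$ depends only on $T(x)$ and is one-to-one. So $T$ generates the Borel sets up to null sets, and $\mathcal N=\{1\}$. The kernel is the product of one kernel for each component.

Suppose that two of these kernels are nonconstant. Then there are nonconstant locally Lipschitz functions $k(S\mid x)$ and $k(S'\mid x)$ that are independent under $\mu$. The distribution of each has a nonzero absolutely continuous part, so their joint distribution does too. This is impossible, because a locally Lipschitz curve has area zero. Hence one component determines $x$. The other components are independent of it, and so are trivial. If the remaining component is free, we have Case 2.

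Otherwise, $z(y)$ given $x$ is Gaussian with a fixed covariance. The coordinates $m_l(x)$ of its mean are jointly Gaussian with $z(x)$. They are locally Lipschitz, since $k(z_l(y)\le0\mid x)=\Phi(-m_l(x)/\sigma_l)$, where $\Phi$ is the normal distribution function and $\sigma_l>0$. By the area argument, they are all affine functions of one of them, say $m$.

Now $m$ determines $x$ almost everywhere, so it determines $z$. Since $z$ and $m$ are jointly Gaussian, $z$ has one coordinate and is affine in $m$. By continuity, $k(\cdot\mid x)$ is a function of $z(x)$ for every $x$. Thus $z$ is one-to-one, and hence monotone. Finally, $\mathcal A=\mathbb R$, and $L$ is $\mathbb R$ or $0$. $\square$

**Theorem 5** *A closed system on $\mathbb R$ that contains all nonsingular Gaussian densities and one non-Gaussian density contains every density, in any number of variables.*

**Proof:** Apply Theorem 4 to a Gaussian regression with nonzero slope. In Case 1, the monotone function $z$ carries $N(0,1)$ to a Gaussian distribution, so it is affine. Every member would then be Gaussian. In Case 2, each transformation preserves both $N(0,1)$ and $N(1,1)$. It therefore preserves their density ratio $e^{x-1/2}$, and is the identity. $\square$

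Theorem 5 resembles the universality of neural networks with a nonpolynomial activation (Leshno et al., 1993), and of Gaussian quantum gates supplemented by one nonlinear gate (Lloyd and Braunstein, 1999).

**Corollary 2** *Let $\mathcal K$ be a local family on $\mathbb R$ that properly contains the linear Gaussian family. Then either complete networks over $\mathcal K$ approximate every density, or there are dags $\mathcal G$ and $\mathcal G'$, differing by one covered edge reversal, such that some density in $M(\mathcal G)$ is at positive total variation distance from $M(\mathcal G')$.*

**Proof:** If the second alternative fails, then $\mathcal K$ is invariant. Apply Lemma 1 and Theorem 5. $\square$

The corollary applies to the linear, additive noise and post-nonlinear families with positive densities, and to every family that contains one of them. None of these can be enlarged to an invariant family without becoming dense in all distributions.

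### 4.2 SCORE EQUIVALENCE

A scoring metric is *score equivalent* if it gives equivalent dags the same score on every database. Call it *consistent* for $\mathcal K$ if, on samples from any $p\in M(\mathcal G)\setminus\overline M(\mathcal G')$, it strictly prefers $\mathcal G$ to $\mathcal G'$ with probability tending to one.

**Theorem 6** *A local family has the form given in Theorem 3 if either of the following holds.*

1. *It has a consistent, score equivalent metric.*
2. *Each dag $\mathcal G$ has a proper prior with support $\overline M(\mathcal G)$, and equivalent dags have the same marginal likelihood on every database.*

**Proof:** In the first case, a density in $M(\mathcal G)\setminus\overline M(\mathcal G')$ would force unequal scores, so none exists for equivalent dags. In the second case, the marginal likelihoods define an exchangeable sequence of cases whose mixing measure is the prior. The mixing measure in de Finetti's theorem is unique. Equivalent dags therefore have the same prior, and so the same support. In both cases the family is invariant. $\square$

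Our results concern positive densities, a common state space, and families defined for any number of parents. They describe a family only up to closure. Corollary 2 provides some covered edge whose orientation matters, and the common parent set of its endpoints may be large. The results cited in Section 2 give stronger identifiability guarantees for their particular families.

## APPENDIX: PROOF OF LEMMAS 5 AND 12

**Proof of Lemma 5:** By changing the two reference measures, we may assume that $p=q=1$.

For uniqueness, suppose that $h$ and $h'=he^{\alpha(a)-\beta(b)}$ have the same marginals. Then
$$\int(\arctan\alpha-\arctan\beta)(h'-h)=0.$$
The integrand is nonnegative, and vanishes only where $\alpha=\beta$. Hence $h'=h$.

Let $h_j=s_j(a)t_j(b)h_0$ be the $j$th iterate. Its first marginal is $1$ for odd $j$, and its second is $1$ for even $j\ge2$. Let $\rho_j$ be the other marginal, so that $h_{j+1}=h_j/\rho_j$. The conditional density shared by $h_j$ and $h_{j+1}$ defines a Markov operator that sends $\rho_j$ to $1$ and $1$ to $\rho_{j+1}$. Markov operators do not increase the integral of a positive part. Therefore
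$$\delta_j(K)=\int(\rho_j-K)^++\int(1-K\rho_j)^+$$
is nonincreasing in $j$. Also $\delta_1(K)\to0$ as $K\to\infty$. So the marginals are uniformly integrable, and their reciprocals are *tight*, meaning bounded in probability uniformly in $j$.

We first show that $s_j$ and $t_j$ can be normalized to be tight. Choose $m_j(\epsilon)$ with
$$\Pr(s_j>m_j(\epsilon))\le\epsilon\le\Pr(s_j\ge m_j(\epsilon)),$$
and define $m_j'(\epsilon)$ in the same way for $t_j$. The products $s_jt_j=h_j/h_0$ are tight. They are at least $m_j(\epsilon)m_j'(\epsilon')$ with probability at least $\epsilon\epsilon'$. Hence $m_j(\epsilon)m_j'(\epsilon')$ is bounded in $j$ for all $\epsilon,\epsilon'$.

On the rectangle $\{s_j\le m_j(\epsilon)\}\times\{t_j\le m_j'(\epsilon)\}$ we have $h_j\le m_j(\epsilon)m_j'(\epsilon)h_0$. By uniform integrability of the marginals, the mass of $h_j$ outside this rectangle tends to zero with $\epsilon$, uniformly in $j$. Thus the $h_j$ are uniformly integrable, and $m_j(\epsilon_0)m_j'(\epsilon_0)\ge1/2$ for some fixed $\epsilon_0$. Normalize so that $m_j(\epsilon_0)=1$. Then $m_j(\epsilon)$ and $m_j'(\epsilon)$ are bounded in $j$ for each $\epsilon$, as required.

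Next we show that the odd iterates are relatively compact. Put $G_j(a)=\int t_jh_0\,db$, so that $s_jG_j$ is the first marginal. Let $G_j^K$ be the same integral over $\{t_j\le K\}$. Then
$$\int s_j(G_j-G_j^K)=\int_{\{t_j>K\}}h_j\longrightarrow0\qquad(K\to\infty),$$
uniformly in $j$. Since $1/(s_jG_j)$ is tight and $G_j^K\le K\int h_0\,db$, it follows that $1/s_j$ is tight. Hence $G_j-G_j^K\to0$ in measure, uniformly in $j$.

An integrable kernel defines a compact operator from $L^\infty$ to $L^1$, because it is an $L^1$ limit of finite sums of products. So the $G_j^K$ are relatively compact for each $K$, and the $G_j$ are relatively compact in measure. For odd $j$ we have $s_j=1/G_j$. These $s_j$ are therefore relatively compact in measure, with positive finite limits.

By symmetry, $1/t_j$ is tight, and the $t_j$ with even $j$ are relatively compact. For odd $j\ge3$, the function $t_j$ is a constant multiple of $t_{j-1}$. By tightness, the constants are bounded away from zero and infinity. Uniform integrability now shows that every subsequence of the odd iterates has a further subsequence converging in $L^1$ to a density $h=s\,t\,h_0$.

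The first marginal of $h$ is $1$. Let $\rho$ be the second, and let $\rho'$ be the first marginal of $h/\rho$. Along the subsequence, $h_{j+1}\to h/\rho$. Since $\delta_j(1)=\|\rho_j-1\|_1$ is monotone, we get $\|\rho-1\|_1=\|\rho'-1\|_1$. A Markov operator with a positive kernel strictly decreases the $L^1$ norm of any function that takes both signs. Hence $\rho=1$.

By uniqueness, the odd iterates converge to $h$. The even ones do too, because $\|h_{j+1}-h_j\|_1=\delta_j(1)\to0$. $\square$

**Proof of Lemma 12:** The algebra $\mathcal B(A)$ contains $|a|^2=\sum_x|a_x|^2$. By Lemma 11 it also contains the function equal to $(\dim V_l)|a|^2$ on each $(V_l)^A$. So $|a|=|b|\ne0$, and $V_i$ and $V_j$ have the same dimension $d$.

Add $d$ new indices to $A$ to form $A^+$. Let $\xi=(\xi_1,\ldots,\xi_d)$ be independent uniform unit vectors in $V_i$, and let $\eta$ be the same in $V_j$. We claim that
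$$\mathrm E\,\beta(a,\xi)=\mathrm E\,\beta(b,\eta)\qquad\text{for all }\beta\in\mathcal B(A^+). \qquad (6)$$
After multiplying $\beta$ by $|a|^2$, we may assume that each of its terms involves an index in $A$. The odd moment tensors of a uniform unit vector vanish. The even ones are sums of products of identity matrices, with coefficients that depend only on $d$ and the order. Taking the expectation therefore amounts to contracting with $P$. By Lemma 10, the two sides of (6) are the values at $a$ and $b$ of a single element of $\mathcal B(A)$. This proves the claim.

Fix an orthonormal basis $a'$ of $V_i$. Given $\beta_1,\ldots,\beta_r\in\mathcal B(A^+)$, put
$$D=\sum_l\big(\beta_l-\beta_l(a,a')\big)^2.$$
By (6), the bounded random variables $D(a,\xi)$ and $D(b,\eta)$ have the same moments, and hence the same distribution. The first has essential infimum zero. So $D(b,\cdot)$ vanishes at some $d$-tuple of unit vectors in $V_j$. By compactness, there is one tuple $b'$ with $\beta(b,b')=\beta(a,a')$ for every $\beta\in\mathcal B(A^+)$.

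Inner products belong to $\mathcal B(A^+)$. Thus $b'$ is an orthonormal basis of $V_j$, and the isometry $\gamma$ that sends $a'$ to $b'$ also sends $a$ to $b$. For each $w\in W_k$, the coordinates of $w_i$ in the basis $a'$ equal those of $w_j$ in the basis $b'$. Therefore $\gamma\in\Gamma^n$. $\square$
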